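# The Verified Capacity of Leaky Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with interval bound propagation (IBP) consist mostly of dead neurons. One remedy is to give the activation a small leakage slope $\eta$, as in LeakyReLU and the parameterized ramp (ParamRamp). We prove that the leak caps the number of points on which IBP can verify every labeling, whatever the width and the weights. With $L$ hidden layers and $\ell_\infty$ radius $\epsilon$, the cap is $\epsilon^{-2}\eta^{-2L}$ for ParamRamp and $\epsilon^{-2}\eta^{-\lfloor 3L/2\rfloor}$ for LeakyReLU. For fixed $L$, these bounds hold up to factors polylogarithmic in $1/\epsilon$, $1/\eta$ and the input dimension. Both are attained, up to such factors, in dimension $\lceil(\epsilon\eta^L)^{-2}\rceil$ when $\epsilon$ and $\eta$ are below absolute constants. For LeakyReLU with even $L$, attainment also assumes $\epsilon\le\eta/12$. No activation with slopes in $[\eta,1]$ has a larger exponent than ParamRamp. For $\epsilon<1/8$, the capacity becomes exponential in the dimension if the leak is removed or IBP is replaced by linear bound propagation.

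## 1. Introduction

IBP is a standard tool for training and verifying robust networks [2, 4]. It is cheap, but it pushes ReLU neurons to be inactive on the whole perturbation set [1, 5]. Lyu et al. [1] argue that these dead neurons block gradients and limit what the network can represent. They try LeakyReLU, and they introduce ParamRamp, which has a second nearly flat piece. They also develop linear bound propagation (LBP), a verifier that lies between IBP and CROWN [3].

Their CIFAR-10 results suggest that the leak has a price. In all four settings, ParamRamp has a lower IBP verified error when the leak is annealed to zero than when it is kept. On one LeakyReLU network, replacing IBP by CROWN-LBP lowers the verified error from 52.02% to 47.26%.

We therefore ask how much a network can represent *verifiably* if none of its neurons is ever completely flat, and how much the second flat piece adds. We measure this by the *verified capacity*, the largest number of points on which every labeling can be verified. Width and weights are unrestricted. Our contributions are the following, with logarithmic factors omitted at fixed depth.

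1. We prove that the verified capacity of ParamRamp is at most $\epsilon^{-2}\eta^{-2L}$, and that this is attained for $\epsilon\le1/4$ in large enough dimension. The upper bound holds for every activation with slopes in $[\eta,1]$.
2. We prove that the verified capacity of LeakyReLU is at most $\epsilon^{-2}\eta^{-\lfloor3L/2\rfloor}$. This is attained in large enough dimension for small $\epsilon$ and $\eta$, provided $\epsilon\le\eta/12$ when $L$ is even. The exponents of $1/\eta$ are thus $1,3,4,6,7,\dots$, against $2,4,6,8,10,\dots$ for ParamRamp.
3. We show that the cap needs both the leak and IBP. For $\epsilon<1/8$, one hidden layer has capacity exponential in the dimension under LBP, and also under IBP when $\eta=0$.

## 2. Background and Related Work

We first fix the model and define the capacity, and then review the closest results.

**Networks.** An $m$-layer network with $L=m-1\ge1$ hidden layers computes

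$$z^{(k)}=W^{(k)}a^{(k-1)}+b^{(k)},\qquad a^{(k)}=\sigma(z^{(k)}),\qquad a^{(0)}=x\in\mathbb R^d .$$

Its output $f(x)=z^{(m)}$ is a scalar margin. LeakyReLU is $\sigma(\tau)=\max(\tau,\eta\tau)$. ParamRamp is continuous, vanishes at $0$, and has slope $1$ on $[0,r]$ and slope $\eta$ elsewhere. Each neuron has its own $r\ge0$. Unless stated otherwise, $0<\eta<1$ and $0<\epsilon\le1/2$.

**Interval bound propagation.** Write $W=W_+-W_-$ for the split into positive and negative parts. IBP starts from $\hat l^{(0)}=x-\epsilon\mathbf 1$ and $\hat u^{(0)}=x+\epsilon\mathbf 1$ and sets

$$
\begin{aligned}
l^{(k)}&=W^{(k)}_+\hat l^{(k-1)}-W^{(k)}_-\hat u^{(k-1)}+b^{(k)},&\hat l^{(k)}&=\sigma(l^{(k)}),\\
u^{(k)}&=W^{(k)}_+\hat u^{(k-1)}-W^{(k)}_-\hat l^{(k-1)}+b^{(k)},&\hat u^{(k)}&=\sigma(u^{(k)}).
\end{aligned}\tag{1}
$$

It verifies the label $+1$ if $l^{(m)}>0$, and the label $-1$ if $u^{(m)}<0$.

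**Verified capacity.** The verified capacity is the largest $N$ for which some $x_1,\dots,x_N\in[0,1]^d$ have the following property. For every $y\in\{\pm1\}^N$, there is a network with $L$ hidden layers on which IBP verifies all pairs $(x_n,y_n)$. We write $C_{\rm ramp}$ and $C_{\rm leaky}$ for the two activations. The symbols $\tilde O$ and $\tilde\Omega$ hide a power of $\log(16d/(\epsilon\eta))$ whose exponent depends only on $L$.

**Expressiveness under IBP.** Baader et al. [6] prove that IBP-verified ReLU networks are universal approximators. Wang et al. [7] extend this to activations such as sigmoid, ELU and softplus, which all flatten in at least one direction. Mirman et al. [8] bound the number of alternating points on a line that one hidden ReLU layer can verify. Their obstruction for deeper networks concerns verifying all radii below the maximal one. Mao et al. [9] study the tightness of IBP through products of absolute weight matrices. We know of no earlier cap on verified capacity at a fixed radius that holds for arbitrary width at every fixed depth.

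**Width-independent complexity.** Such bounds are known when a norm of the network is constrained [10, 11, 12], and Wei and Ma [13] give bounds in terms of data-dependent Jacobian norms. Here there is no norm constraint, because the certificate itself supplies one. Our ParamRamp bound then follows the peeling method of [11].

That method cannot distinguish LeakyReLU from ParamRamp. For LeakyReLU we pass between Rademacher bounds, shattering and covers as in [14], use offsets as in [15], and adapt counting arguments from [16, 17]. The new ingredient is a notion of cover whose upward and downward errors differ and scale with the local sensitivity.

## 3. Verified Capacity of ParamRamp

We first show that an IBP certificate for a leaky network implies a normalized margin.

**IBP with a signed radius.** For any real $\rho$, run (1) from $\hat l^{(0)}=x-\rho\mathbf 1$ and $\hat u^{(0)}=x+\rho\mathbf 1$. Let $G(x,\rho)$ be the resulting $u^{(m)}$. Since (1) is symmetric in $l$ and $u$, the IBP interval is $[G(x,-\epsilon),G(x,\epsilon)]$. Also $G(x,0)=f(x)$. Let $Q=|W^{(m)}|\cdots|W^{(1)}|\mathbf 1$ be the path norm.

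After rescaling, a ParamRamp neuron acts on $[0,1]$ as one of the maps

$$\phi_{p,q}(\tau)=\eta\tau+(1-\eta)\big[(\tau-p)_+-(\tau-q)_+\big],\qquad 0\le p\le q\le1 .$$

Call this family $\Phi$. Let $\mathcal Z_0$ be the convex hull of the $d$ coordinate functions on $[0,1]^d$ and their complements $1-x(i)$. Let

$$\mathcal Z_k=\operatorname{conv}\{\phi\circ z:\phi\in\Phi,\ z\in\mathcal Z_{k-1}\}.$$

All these functions take values in $[0,1]$.

**Lemma 1.** *All difference quotients of $G(x,\cdot)$ lie in $[\eta^LQ,Q]$. If $Q=0$, the network is constant. If $Q>0$, then for each $\rho_0$ there are $z\in\mathcal Z_L$ and $b\in\mathbb R$ with $G(\cdot,\rho_0)=Q(z-b)$ on $[0,1]^d$.*

*The same holds for arbitrary activations with difference quotients in $[\eta,1]$, if $\Phi$ is enlarged to all such maps on $[0,1]$ that vanish at $0$.*

The proof is in Appendix A.1. Taking $\rho_0=0$, every verified pair $(x,y)$ satisfies

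$$y\,(z(x)-b)>\mu:=\epsilon\eta^L .\tag{2}$$

The complexity of $\mathcal Z_L$ does not involve the width, and this gives our first theorem.

**Theorem 1.** *Let $\mu=\epsilon\eta^L$.*

*(a) With an absolute constant, $C_{\rm ramp}=O\big(\mu^{-2}(\log(2d)+L\log(2L/\mu))\big)$.*

*(b) If $\epsilon\le1/4$ and $d\ge\mu^{-2}$, then $C_{\rm ramp}\ge\mu^{-2}/128$.*

*(c) If each neuron may use any activation with difference quotients in $[\eta,1]$, the verified capacity is still $\tilde O(\mu^{-2})$.*

The same argument shows that verified training accuracy generalizes.

**Corollary 1.** *Draw $N$ independent examples from a distribution on $[0,1]^d\times\{\pm1\}$. With probability at least $1-\delta$, every ParamRamp or LeakyReLU network with $L$ hidden layers has clean test error at most its IBP verified training error plus*

$$O\left(\frac1{\epsilon\eta^L}\sqrt{\frac{\log(2d)+L\log(N+1)}N}+\sqrt{\frac{\log(1/\delta)}N}\right).$$

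Both proofs are in Appendix A.2.

## 4. Verified Capacity of LeakyReLU

ParamRamp shrinks the intervals around both values of a bit by a factor $\eta$ in one layer. LeakyReLU needs two layers to do so, which suggests the exponent $L$. This guess is too small, because the same two layers can do a second job.

**Rounding and selecting at once.** Let $\psi(\tau)=(\sigma(2\tau-1)+\eta)/(1+\eta)$. This map fixes $0$ and $1$. It multiplies an error of size at most $1/2$ by at most $2\eta$ near $0$, and by at most $2$ near $1$.

Let $\pi$ be a Boolean function on the data, and let $U$ be a subset of the data. Suppose that the IBP interval of a quantity $z$ lies within $e\le1/6$ of $(1-\pi)\mathbf 1_U$. Suppose also that the interval of a *gate* lies within $\eta e$ of $\mathbf 1_U$. Put $w=\text{gate}-\psi(z)$. Then $\psi(w)$ approximates $\pi\mathbf 1_U$ with the error bounds in Table 1.

| Point | $\psi(z)$ | $w$ | $\psi(w)$ |
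|---|---|---|---|
| in $U$, $\pi=1$ | $2\eta e$ | $3\eta e$ | $6\eta e$ |
| in $U$, $\pi=0$ | $2e$ | $3e$ | $6\eta e$ |
| outside $U$ | $2\eta e$ | $3\eta e$ | $6\eta^2e$ |

*Table 1. IBP errors through two LeakyReLU layers.*

The error outside $U$ is smaller by an extra factor $\eta$. We can therefore add about $1/\eta$ such networks, for disjoint sets $U$, at almost no cost. Two layers gain $\eta^{-2}$ in capacity from rounding and $\eta^{-1}$ from selecting. The next theorem says that this is optimal.

**Theorem 2.** *(a) $C_{\rm leaky}=\tilde O(\epsilon^{-2}\eta^{-\lfloor3L/2\rfloor})$.*

*(b) Suppose $\eta\le1/12$, $\epsilon\le1/24$ and $d\ge(\epsilon\eta^L)^{-2}$. If $L$ is even, suppose also $\epsilon\le\eta/12$. Then $C_{\rm leaky}=\tilde\Omega(\epsilon^{-2}\eta^{-\lfloor3L/2\rfloor})$.*

**Why nothing better is possible.** We track each normalized neuron $z$ together with its sensitivity $g$ to the radius. We approximate $z$ with downward error $s\sqrt g$ and upward error $t\sqrt g$. A convex activation leaves $s$ unchanged and multiplies $t$ by $\eta^{-1/2}$. Its concave reflection, which acts on negated lower bounds, does the opposite. Along any path, one of the two errors is therefore enlarged at most $\lfloor L/2\rfloor$ times.

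The main work is to show that this asymmetric information survives a linear layer of unbounded width. Part (b) is proved in Appendix A.3 and part (a) in Appendix A.4.

## 5. Relationship to LBP and CROWN

Lyu et al. [1] compare IBP with CROWN-IBP, LBP, CROWN-LBP and CROWN. We assume, as in their tight strategy, that both bounding lines equal the activation whenever the input range of a neuron lies in one linear piece. None of these four methods is subject to the cap.

**Theorem 3.** *Let $\epsilon<1/8$, and use either activation. There are at least $e^{d/8}$ points in $\{0,1\}^d$ on which every labeling is verified, for a suitable network with one hidden layer,*

*(a) by IBP, if $\eta=0$;*

*(b) by each of the other four methods, if $0\le\eta<1$.*

The proof is in Appendix A.5. For fixed $\epsilon$ and $\eta>0$, Theorem 1 shows that IBP needs depth $\Omega(d)$ to verify all labelings of these points, at any width. In particular, no fixed depth makes leaky networks interval universal approximators in the sense of [6, 7] in all dimensions.

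## 6. Conclusion

Under IBP, a leak makes the verified capacity polynomial in $1/\eta$ at fixed depth, up to logarithms. The exponent is $\lfloor3L/2\rfloor$ for LeakyReLU and $2L$ for ParamRamp, and the latter is the best possible. This gives a precise form to the intuition of [1] that a second flat piece helps.

For LeakyReLU with even $L$ and $\epsilon>\eta/12$, we have not shown that the upper bound is tight. Our matching constructions use high-dimensional data. At $\eta=0.01$ and the depths used in [1], the caps far exceed dataset sizes, so they do not by themselves explain those experiments.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Call each upper bound and each negated lower bound in (1) a *signal*. The input signals are $\pm x(i)+\rho$. A pre-activation signal is a constant plus a combination of the preceding activation signals, with the absolute weights as coefficients. An activation signal arises from a pre-activation signal by applying $\tilde\sigma$, which is either $\sigma$ or $\tau\mapsto-\sigma(-\tau)$.

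We use induction on the layers. Consider a signal that has passed $k$ activations, and let $Q'$ be the path norm of its neuron. We claim that its difference quotients in $\rho$ lie in $[\eta^kQ',Q']$. We also claim that it is constant if $Q'=0$, and otherwise equals $Q'z+c$ at $\rho=\rho_0$, for some $z\in\mathcal Z_k$ and constant $c$.

This is clear for the inputs. At a linear layer, $Q'=\sum_i|W_i|Q'_i$, and the new $z$ is the convex combination with coefficients $|W_i|Q_i'/Q'$. At an activation,

$$\tilde\sigma(Q'z+c)=Q'\phi(z)+\tilde\sigma(c),\qquad \phi(\tau)=\frac{\tilde\sigma(Q'\tau+c)-\tilde\sigma(c)}{Q'},$$

and $\phi$ restricted to $[0,1]$ belongs to $\Phi$. Difference quotients are multiplied by a number in $[\eta,1]$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Part (a).** Fix $N\ge2$ points and let $y$ be uniform on $\{\pm1\}^N$. Put $R_k=\sup_{z\in\mathcal Z_k}\sum_ny_nz(x_n)$. For $\lambda>0$ we have $\mathbb Ee^{\lambda R_0}\le2d\,e^{\lambda^2N/2}$.

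The contraction inequality [18, Eq. (4.20)] states that

$$\mathbb E\,F\Big(\sup_{z\in T}\sum_ny_n\phi(z_n)\Big)\le\mathbb E\,F\Big(\sup_{z\in T}\sum_ny_nz_n\Big)$$

for bounded $T\subset\mathbb R^N$, convex increasing $F$, and 1-Lipschitz $\phi$ with $\phi(0)=0$.

Rounding $p$ and $q$ to the nearest multiples of $1/N$ changes $\phi_{p,q}$ by at most $1/N$. Convex hulls do not change the supremum. Summing over the rounded pairs gives $\mathbb Ee^{\lambda R_k}\le e^\lambda(N+1)^2\,\mathbb Ee^{\lambda R_{k-1}}$. Hence

$$\mathbb Ee^{\lambda(R_L-L)}\le2d\,(N+1)^{2L}e^{\lambda^2N/2}.\tag{3}$$

Suppose every labeling is verified. With probability at least $1/2-2^{-N}\ge1/4$, the labeling is nonconstant and $\sum_ny_n\ge0$. For such a labeling $Q>0$, and a negative label forces $b\ge0$ in (2). Summing (2) over $n$ gives

$$\Pr(R_L\ge N\mu)\ge1/4.\tag{4}$$

By (3) and Chernoff's bound,

$$N\mu\le L+\sqrt{2N\big(\log(8d)+2L\log(N+1)\big)}.$$

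This implies (a).

**Part (b).** Let $N$ be the largest power of two strictly below $(8\mu)^{-2}$. If there is none, the claim is trivial. Take a Hadamard matrix $H$ of order $N$, and set $x_n(i)=(1+H_{ni})/2$. Pad with zero coordinates if necessary.

Let $r=1-2\epsilon$, and apply $\sigma$ to $x(i)-\epsilon$ a total of $L$ times. The resulting interval is $[-2\mu,0]$ if $x_n(i)=0$, and $[r,r+2\mu]$ if $x_n(i)=1$. After an affine rescaling, it lies within $4\mu/r\le8\mu$ of $H_{ni}$.

Every labeling is $y=Hc$ with $\|c\|_2=1$, so $\|c\|_1\le\sqrt N$. With output weights $c$, the interval at $x_n$ lies within $8\mu\sqrt N<1$ of $y_n$. Finally, $N\ge\mu^{-2}/128$.

**Part (c).** We use [11, Theorem 4]. Take a class with values in $[-1,1]$ and empirical Rademacher complexity $\mathfrak R$, and compose it with all 1-Lipschitz maps that vanish at $0$. The resulting class has complexity $O(N^{-1/2}+\mathfrak R\log^{3/2}N)$.

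Applying this $L$ times gives $\mathbb ER_L=O_L\big(\sqrt{N\log(2d)}\,\log^{3L/2}N\big)$ for the enlarged $\Phi$. Inequality (4) still holds. Comparison with one fixed $z$ shows that the negative part of $R_L$ has mean at most $\sqrt N$. So $\mathbb ER_L\ge N\mu/4-\sqrt N$, and (c) follows.

**Corollary 1.** We may assume $L\le N$, since otherwise the bound is trivial. By (3), the class $\{z-b:z\in\mathcal Z_L,\ b\in[-1,2]\}$ has Rademacher complexity

$$\mathfrak R=O\Big(\sqrt{(\log(2d)+L\log(N+1))/N}\Big).$$

Clipping $b$ to $[-1,2]$ preserves both the predictions and (2). A nonzero constant network is represented by $b=-1$ or $b=2$, and the zero network has verified error $1$.

The margin bound [19, Theorem 5.8] holds with probability $1-\delta$ for all members of the class. It says that the test error is at most the fraction of examples with margin at most $\mu$, plus $2\mathfrak R/\mu+\sqrt{\log(1/\delta)/(2N)}$. Now apply (2). ∎

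### A.3 Proof of Theorem 2(b)

Say that a vector indexed by the data is *computed with error $e$ at depth $k$* if some network with $k$ hidden layers has all its IBP intervals within $e$ of that vector. Errors add under linear combinations, weighted by the absolute coefficients. Merging consecutive affine maps cannot enlarge an interval. Neurons with large biases increase the depth without changing the error.

**The data.** Put $J=\lfloor L/2\rfloor$, $k_0=L-2J$ and $K=\lfloor1/\eta\rfloor$. Let $D_0=1$ if $L$ is odd. Otherwise let $D_0$ be the largest power of two not exceeding $\eta^{-2}$. Let $D_1$ be a power of two, chosen below. Let $H_0$ and $H_1$ be Hadamard matrices of orders $D_0$ and $D_1$.

Take a complete $K$-ary tree of height $k_0+J$. Each leaf carries a *block* of points indexed by $[D_0]\times[D_1]$, so $N=K^{k_0+J}D_0D_1$. A *region* is the set of points below a node. The input coordinates, viewed as vectors indexed by the points, are:

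- the indicator of each region;
- for each block, each column $h$ of $H_0\otimes H_1$ and each sign, the vector equal to $(1\pm h)/2$ on the block and $0$ elsewhere.

There are at most $4N$ coordinates.

A *pattern* is a vector $\pi\in\{0,1\}^N$ such that, on each block, $2\pi-1=c\otimes h$ for some $c\in\{\pm1\}^{D_0}$ and some column $h$ of $H_1$. The complement of a pattern is a pattern.

Let $e_0=4\epsilon$ for odd $L$ and $e_0=2\epsilon/\eta$ for even $L$. Put $e_j=(12\eta)^je_0$. The assumptions give $e_j\le1/6$.

**Claim.** *For $0\le j\le J$, every pattern $\pi$ and every region $U$ of height $k_0+j$, the vector $\pi\mathbf 1_U$ is computed with error $e_j$ at depth $k_0+2j$.*

*Base case, $L$ odd.* The restriction of $\pi$ to a block is an input coordinate. Apply $\psi$ and sum over the $K$ blocks of $U$. At each point at most one summand is near $1$, so the error is at most $2\epsilon+2K\eta\epsilon\le4\epsilon$.

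*Base case, $L$ even.* Here $U$ is a block. The expansion of $c$ in the columns of $H_0$ has $\ell_1$ norm at most $\sqrt{D_0}\le1/\eta$. Each column of $H_0\otimes H_1$, extended by zero outside $U$, is a difference of two input coordinates. So $\pi\mathbf 1_U$ is computed with error $\epsilon/2+\epsilon/\eta\le e_0$.

*Gates.* The map $\tau\mapsto1-\psi(1-\psi(\tau))$ fixes $0$ and $1$. Near both, it multiplies errors of size at most $1/4$ by at most $4\eta$. At depth $k_0+2j+1$ we can apply it $j+k_0$ times to a region indicator. The resulting gate has error $(4\eta)^{j+k_0}\epsilon\le\eta e_j$.

*Inductive step.* Take a region of height $k_0+j+1$. For each of its $K$ children, apply the claim to $1-\pi$, and then use Table 1. Summing over the children gives error at most $6\eta e_j+6K\eta^2e_j\le e_{j+1}$. This proves the claim.

**From patterns to labelings.** Every pattern is now computed with error $e_J$ at depth $L$. Take a uniformly random labeling $y$. For each block $B$ and each $i\in[D_0]$, expand

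$$y(B,i,\cdot)=\sum_h\hat y(B,i,h)\,h$$

in the columns of $H_1$. By Hoeffding's inequality, with probability at least $1/2$ all $N$ coefficients have absolute value at most $\kappa=\sqrt{2\log(4N)/D_1}$.

In that event, each array $\hat y(\cdot,\cdot,h)/\kappa$ is a convex combination of sign arrays. So $y$ is a nonnegative combination of vectors $2\pi-1$ with total weight $\kappa D_1$. It is computed with error $2e_J\kappa D_1$, which is below $1$ if

$$8e_J^2D_1\log(4N)<1 .$$

Let $D_1$ be the largest power of two satisfying this inequality. If there is none, take $D_1=1$. Then every labeling has the form $2\pi-1$ and is computed with error $2e_J<1$. In both cases $\tilde\Omega(e_J^{-2})\le D_1\le e_J^{-2}$. Substitution gives

$$N=\tilde\Omega(\epsilon^{-2}\eta^{-3J-k_0}),\qquad 4N\le(\epsilon\eta^L)^{-2}\le d .$$

At least $2^{N-1}$ labelings are verified, which exceeds $\sum_{i<\lfloor N/2\rfloor}\binom Ni$. By the Sauer–Shelah lemma, all labelings of some $\lfloor N/2\rfloor$ points are verified. Finally, $3J+k_0=\lfloor3L/2\rfloor$. ∎

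### A.4 Proof of Theorem 2(a)

Fix $N\ge2$ points and identify functions with their vectors of values. Put $M=16dN/(\epsilon\eta)$. A number is *moderate* if it lies in $[M^{-c},M^c]$. We write $A\lesssim B$ if $A\le(\log M)^{c'}B$. The exponents depend only on $L$ and on the exponents assumed for the moderate parameters of the statement. The induction below has $O(L)$ steps, so the final exponents depend only on $L$.

**Values and sensitivities.** We define sets of pairs $(z,g)\in[0,1]^N\times[\eta^L,1]^N$, for $0\le k\le L$.

- $\mathcal A_0$ consists of the pairs $(x(i),\mathbf 1)$ and $(1-x(i),\mathbf 1)$.
- $\mathcal F_k=\operatorname{conv}\mathcal A_k$.
- $\mathcal A_k$, for $k\ge1$, consists of the pairs $(\phi(z),\theta g)$ with $(z,g)\in\mathcal F_{k-1}$, where operations are entrywise. Either $\phi=\phi_{p,1}$ is convex and each $\theta_n\in[\eta,1]$ is a subgradient at $z_n$, or $\phi=\phi_{0,q}$ is concave and each $\theta_n\in[\eta,1]$ is a supergradient at $z_n$.

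Signals are nondecreasing and piecewise linear in $\rho$, so their right derivatives obey the chain rule. For a LeakyReLU network with $Q>0$, the induction of A.1 therefore gives

$$G(x_n,\rho_0)=Q(z_n-b),\qquad\partial_\rho^+G(x_n,\rho_0)=Qg_n,\qquad(z,g)\in\mathcal F_L.\tag{5}$$

Call $v\in[0,1]^N$ an *$(s,t)$-approximant* of $(z,g)$ if

$$-s\sqrt{g_n}\le v_n-z_n\le t\sqrt{g_n}\quad\text{for all }n.$$

Clipping a real vector to $[0,1]^N$ preserves these inequalities. Let $\mathcal H(\mathcal F;s,t)$ be the logarithm of the least size of a set containing an $(s,t)$-approximant of every pair in $\mathcal F$. Define

$$\Psi_k(s,t)=\max_{0\le i\le k}\big(\eta^{i/2}s+\eta^{(k-i)/2}t\big)^{-2}.$$

This function is decreasing in each argument and homogeneous of degree $-2$. It is the maximum of $\Psi_{k-1}(s,\sqrt\eta\,t)$ and $\Psi_{k-1}(\sqrt\eta\,s,t)$.

**Proposition 1.** *For $\mathcal F\in\{\mathcal A_k,\mathcal F_k\}$:*

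*(i) if $\Psi_k(s,t)\le1$, every pair in $\mathcal F$ has a constant $(s,t)$-approximant;*

*(ii) for moderate $s$ and $t$, $\mathcal H(\mathcal F;s,t)\lesssim1+\Psi_k(s,t)$.*

For $\mathcal A_0$, the constant $\min(t,1)$ proves (i), and $|\mathcal A_0|\le2d$ proves (ii). Step 1 passes from $\mathcal F_{k-1}$ to $\mathcal A_k$. Steps 2–4 pass from $\mathcal A_k$ to $\mathcal F_k$. Step 5 deduces the theorem.

**Step 1: activations.** Let $\phi$ be convex, and let $v$ be an $(s,\sqrt\eta\,t)$-approximant of $(z,g)$. Then

$$
\begin{aligned}
\phi(v_n)-\phi(z_n)&\ge\theta_n(v_n-z_n)\ge-s\sqrt{\theta_ng_n},\\
\phi(v_n)-\phi(z_n)&\le(v_n-z_n)_+\le t\sqrt{\theta_ng_n}.
\end{aligned}
$$

So $\phi(v)$ is an $(s,t)$-approximant of $(\phi(z),\theta g)$. For concave $\phi$, start from a $(\sqrt\eta\,s,t)$-approximant instead. This proves (i).

For (ii), apply the same argument with $s/2$ and $t/2$. Then round the kink of $\phi$ to a grid of spacing $\min(s,t)\eta^{L/2}/2$. The rounding uses at most the other half of each tolerance and adds $O(\log M)$ to the entropy.

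**Step 2: an inequality that survives convex hulls.** Statement (i) passes to $\mathcal F_k$ by averaging the constants, since the square root is concave. For (ii) we need the following lemma.

**Lemma 2.** *Assume Proposition 1 for $\mathcal A_k$. Fix disjoint pairs of data points and moderate $\alpha,\beta$. Independently in each pair, put a uniformly random member in $S_+$ and the other in $S_-$. There is a deterministic $\Gamma\lesssim\Psi_k(\sqrt\alpha,\sqrt\beta)$ such that, with probability at least $3/4$, every $(z,g)\in\mathcal F_k$ satisfies*

$$\sum_{S_+}z_n-\sum_{S_-}z_n\le\alpha\sum_{S_+}g_n+\beta\sum_{S_-}g_n+\Gamma.\tag{6}$$

*Proof.* By linearity it suffices to treat $\mathcal A_k$. Put

$$\delta_0=4\Psi_k(\sqrt\alpha,\sqrt\beta),\qquad\delta_i=2^{-i}\delta_0,\qquad I=\lceil\log_2N\rceil .$$

For $0\le i\le I$, choose a $(\sqrt{\delta_i\alpha},\sqrt{\delta_i\beta})$-approximant $v^i$ of $(z,g)$ from a fixed set $V_i$ with $\log|V_i|\lesssim2^i$. For $i\ge1$, such sets exist by (ii). For $i=0$, statement (i) gives a constant approximant with half the tolerances. Rounding it to a grid, we can take $V_0$ to consist of constants.

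Define a clipped chain by $w^0=v^0$ and $w^i=w^{i-1}+\Delta^i$, where $\Delta^i$ is $v^i-w^{i-1}$ clipped entrywise to $[-3\delta_i,3\delta_i]$.

*The end of the chain.* We claim that

$$z_n-8\alpha g_n-\delta_I\le w^I_n\le z_n+8\beta g_n+\delta_I.\tag{7}$$

As long as $\delta_i\ge\alpha g_n$, we have $v^i_n\ge z_n-\delta_i$. Since $w^i_n\ge\min(v^i_n,w^{i-1}_n+3\delta_i)$, induction gives $w^i_n\ge z_n-\delta_i$ for these $i$. There are three cases.

- If $i=I$ is among them, the lower bound holds.
- If the last of them is some $i<I$, then $\delta_i<2\alpha g_n$. Later steps move the chain by at most $3\delta_i$ in total, so $w^I_n\ge z_n-8\alpha g_n$.
- If there are none, then $w^0_n\ge z_n-\alpha g_n$, and all steps together move the chain by at most $3\delta_0<3\alpha g_n$.

The upper bound is symmetric.

*The increments.* With $\nu=\max(\alpha,\beta)$, we claim that

$$(\Delta^i_n)^2\le9\delta_i\nu g_n.\tag{8}$$

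If $\delta_i\le\nu g_n$, this follows from clipping. Otherwise $|v^j_n-z_n|\le\sqrt{\delta_j\nu g_n}\le\delta_j$ for all $j\le i$. No clipping has then occurred in coordinate $n$, and so $|\Delta^i_n|=|v^i_n-v^{i-1}_n|\le(1+\sqrt2)\sqrt{\delta_i\nu g_n}$.

*Concentration.* Let $S_*=S_+$ if $\alpha\ge\beta$, and $S_*=S_-$ otherwise. For a fixed $\xi\in[-1,1]^N$, put

$$X(\xi)=\sum_{S_+}\xi_n-\sum_{S_-}\xi_n-\sum_{S_*}\xi_n^2 .$$

The contribution $Y$ of a pair $\{n,n'\}$ satisfies

$$|Y|\le3,\qquad\mathbb EY=-\tfrac12(\xi_n^2+\xi_{n'}^2),\qquad Y^2\le5(\xi_n^2+\xi_{n'}^2).$$

Since $e^\tau\le1+\tau+\tau^2$ for $|\tau|\le1$, we get $\mathbb Ee^{Y/10}\le1$. Thus $\Pr(X(\xi)>10u)\le e^{-u}$.

The vector $\xi=\Delta^i/(3\delta_i)$ is determined by $v^0,\dots,v^i$. The logarithm of the number of its possible values is therefore $\lesssim2^i$. Take a union bound over these values and over $i$, and use (8). With probability at least $3/4$, all chains satisfy

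$$\sum_{S_+}\Delta^i_n-\sum_{S_-}\Delta^i_n\le3\nu\sum_{S_*}g_n+\Gamma_i\quad(1\le i\le I),\qquad\Gamma_i\lesssim2^i\delta_i=\delta_0 .$$

Sum over $i$ and use (7). The constant $w^0$ cancels because $|S_+|=|S_-|$, and $N\delta_I\le\delta_0$. We obtain (6) with $\alpha$ and $\beta$ multiplied by $P=8+3I\lesssim1$. Applying this result to $\alpha/P$ and $\beta/P$ proves the lemma. ∎

**Step 3: shattered sets are small.** Fix moderate $s,t$ and let $\omega=(s+t)\eta^{L/2}/8$. The *letter* of $(z,g)$ at position $n$ is $(\zeta,a)$, where $\zeta$ is $z_n$ rounded down to a multiple of $\omega$, and $a$ is the integer power of two with $a\le g_n<2a$. Assign to this letter the nonempty interval

$$T(\zeta,a)=[\zeta+\omega-s\sqrt a,\ \zeta+t\sqrt a].$$

Any $v_n\in T(\zeta,a)$ satisfies the approximant inequalities at $n$. The alphabet $\Sigma$ has moderate size, and $\mathcal F_k$ gives a set of words in $\Sigma^N$.

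A *cube* of a set of words consists of a set of positions and, at each of these, two letters with disjoint intervals. We require that every combination of these letters occurs in some word. We claim that every cube of our set has $\lesssim1+\Psi_k(s,t)$ positions.

At each position, let $(\zeta_+,a_+)$ be the letter with the higher interval and $(\zeta_-,a_-)$ the other. There are $O(\log^2M)$ possible pairs $(a_+,a_-)$. It therefore suffices to bound $D$ when $2D$ positions share one pair.

Put $\gamma=(s\sqrt{a_+}+t\sqrt{a_-})/2$. Since $a_\pm>\eta^L/2$, we have $\gamma\ge2\omega$. Disjointness gives

$$\zeta_+-(\zeta_-+\omega)>2\gamma-2\omega\ge\gamma .$$

Let $\tau_n=\zeta_-+\omega$ at position $n$. The higher letter forces $z_n\ge\tau_n+\gamma$, and the lower letter forces $z_n\le\tau_n$.

Pair up the $2D$ positions, and apply Lemma 2 with $\alpha=\gamma/(8a_+)$ and $\beta=\gamma/(8a_-)$. By symmetry, $\sum_{S_+}\tau_n\ge\sum_{S_-}\tau_n$ with probability at least $1/2$. Fix an outcome for which both this and (6) hold. The cube supplies a pair $(z,g)$ with the higher letters on $S_+$ and the lower letters on $S_-$. Then

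$$D\gamma\le2D\alpha a_++2D\beta a_-+\Gamma=D\gamma/2+\Gamma .$$

By homogeneity and monotonicity,

$$\Gamma\lesssim\Psi_k(\sqrt\alpha,\sqrt\beta)=8\gamma\,\Psi_k\!\left(\frac\gamma{\sqrt{a_+}},\frac\gamma{\sqrt{a_-}}\right)\le32\gamma\,\Psi_k(s,t).$$

So $D\lesssim\Psi_k(s,t)$, which proves the claim.

**Step 4: from cubes to covers.** We apply the halving argument of [17] to the kind of count used in [16]. Let $\operatorname{cub}(\mathcal W)$ be the number of cubes of a set of words $\mathcal W$. The empty cube is counted when $\mathcal W$ is nonempty. Each position of a cube can be specified in at most $N|\Sigma|^2$ ways. For the initial set of words, Step 3 thus gives $\log\operatorname{cub}(\mathcal W)\lesssim1+\Psi_k(s,t)$.

Let $\mathcal W_{n,\ell}$ be the set of words in $\mathcal W$ with letter $\ell$ at position $n$. If $T(\ell)$ and $T(\ell')$ are disjoint, then

$$\operatorname{cub}(\mathcal W)\ge\operatorname{cub}(\mathcal W_{n,\ell})+\operatorname{cub}(\mathcal W_{n,\ell'}).$$

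Indeed, a cube of either subset is a cube of $\mathcal W$ that avoids $n$. A cube of both also extends to a cube that contains $n$.

It follows that the letters with $\operatorname{cub}(\mathcal W_{n,\ell})>\operatorname{cub}(\mathcal W)/2$ have pairwise intersecting intervals. These intervals have a common point, which we call $v_n(\mathcal W)$. If there are no such letters, set $v_n(\mathcal W)=0$.

Given a word, test whether $v_n(\mathcal W)$ lies in the interval of its $n$th letter for every $n$. If the test fails at a position $n$ with letter $\ell$, replace $\mathcal W$ by $\mathcal W_{n,\ell}$ and repeat. Each replacement keeps the word and at least halves the number of cubes. So the process stops after $\lesssim1+\Psi_k(s,t)$ replacements.

The final vector, clipped to $[0,1]^N$, is an approximant. It is determined by the list of pairs $(n,\ell)$, and each pair has at most $N|\Sigma|$ values. This proves (ii) for $\mathcal F_k$ and completes the proof of Proposition 1.

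**Step 5: counting labelings.** Suppose a network with $Q>0$ verifies the labeling $y$. By Lemma 1, on $[-\epsilon/2,\epsilon/2]$ the function $G(x_n,\cdot)$ has sign $y_n$ and absolute value at least $\epsilon\eta^LQ/2$. It is increasing and varies there by at most $\epsilon Q$. Hence

$$\int_{-\epsilon/2}^{\epsilon/2}\frac{\partial_\rho^+G(x_n,\rho)}{|G(x_n,\rho)|}\,d\rho\le\Lambda:=\log(1+2\eta^{-L}).$$

For some $\rho_0$, the mean of the integrand over $n$ is therefore at most $\Lambda/\epsilon$. By (5) and Markov's inequality, at least $9N/10$ indices satisfy

$$y_n(z_n-b)\ge\frac{\epsilon g_n}{10\Lambda}\ge2s\sqrt{g_n},\qquad s:=\frac{\epsilon\eta^{L/2}}{20\Lambda}.$$

At these indices, any $(s,s)$-approximant $v$ of $(z,g)$ has $y_n(v_n-b)>0$.

As $b$ varies, one vector $v$ produces at most $N+1$ threshold labelings, including the two constant ones. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ elements. So, if all labelings are verified,

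$$2^N\le e^{\mathcal H(\mathcal F_L;s,s)}\,(N+1)\,2^{N/2}.$$

Proposition 1 now gives

$$N\lesssim1+\Psi_L(s,s)\le1+s^{-2}\eta^{-\lfloor L/2\rfloor}\lesssim\epsilon^{-2}\eta^{-\lfloor3L/2\rfloor}.$$

This inequality also implies $\log N=O_L(\log(16d/(\epsilon\eta)))$, which removes $N$ from the logarithmic factor. ∎

### A.5 Proof of Theorem 3

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. A greedy choice therefore gives at least $e^{d/8}$ points $x_n$ at pairwise Hamming distance at least $d/4$. Define

$$h_n(x)=\frac18-\frac1d\sum_i\big(1-2x_n(i)\big)\big(x(i)-x_n(i)\big).$$

On the $\epsilon$-ball around $x_n$ we have $h_n\in(0,1/4)$. On the ball around any other chosen point we have $h_n\in(-1,0)$. Use $r=3$ for ParamRamp, and put

$$f(x)=\sum_ny_n\Big[\sigma(h_n(x))-\eta\big(\sigma(h_n(x)+2)-2\big)\Big].$$

On the ball around $x_n$, every neuron stays in one linear piece, and $f=(1-\eta)y_nh_n$.

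All five methods compute the first-layer ranges exactly. The four linear methods then use exact bounding lines, so they recover the affine function $(1-\eta)y_nh_n$ and verify $y_n$. If $\eta=0$, every term other than $y_n\sigma(h_n)$ has IBP interval $\{0\}$, so IBP verifies $y_n$ as well. ∎
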